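\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\uu}{\mathbf u}
\newcommand{\ff}{\mathbf f}
\newcommand{\g}{\mathbf g}
\newcommand{\h}{\mathbf h}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bigO}{\mathcal O}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Prob}{Prob}

\newtheorem{theorem}{Theorem}[section]
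\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{On the strong phase transition of $\ell_1$-minimization\\ for sparse matrices with few four-cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when $\ell_1$-minimization recovers every $s$-sparse vector from exact measurements, if the $n\times N$ sensing matrix has a fixed number $d\geq5$ of nonzeros per column. For the random binary matrices studied by Bah and Tanner, with $s/n\to\rho$, $n/N\to\delta$ and $d\equiv2\pmod 3$, we prove that the transition occurs at $\rho=\delta^{3/(d-2)+o(1)}$ as $\delta\to0$. At their degree $d=32$ the exponent is $1/10$. For the other degrees we determine the reciprocal of the exponent to within $\bigO(d^{-1/2})$, and its constant term depends on $d$ modulo $3$. The upper bound on $\rho$ holds for every real matrix with at most $d$ nonzeros per column whose support has $\bigO(N)$ four-cycles, whatever the sizes of its entries. The same bounds hold for worst-case linear programming decoding of the corresponding binary codes.
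\end{abstract}

\section{Introduction}\label{sec:intro}
An $n\times N$ matrix $\A$ with $d$ nonzeros per column can be stored and applied at cost $\bigO(dN)$, which makes such matrices attractive for compressed sensing and linear sketching \cite{BGIKS,FR}. Their recovery guarantees usually come from expansion. For instance, $\ell_1$-minimization recovers every $s$-sparse vector if $\A$ is the adjacency matrix of a $(2s,d,\epsilon)$-expander with $\epsilon<1/6$ \cite{BGIKS}. Bah and Tanner \cite{BT13,BT18} turn conditions of this kind into phase transition curves in the variables $\delta=n/N$ and $\rho=s/n$, and in \cite{BT18} they rank several algorithms by their curves at $d=32$. These curves come from sufficient conditions. Here we ask how high the curve of $\ell_1$-minimization can be, under any analysis.

Better sufficient conditions are known from coding theory. Feldman et al.\ \cite{FMSSW} and Viderman \cite{Vid} analyze linear programming (LP) decoding for $\epsilon$ up to $1/3$, and Dimakis, Smarandache and Vontobel \cite{DSV} transfer such guarantees to $\ell_1$-minimization. For random matrices this gives recovery up to $\rho=\delta^{a}$ with $a$ close to $3/d$ for large $d$. The obstructions known to us are far from this. A dimension count gives $\rho=\bigO(\delta^{1/(d-1)})$. For LP decoding there is the bound $\rho\leq1/d$ for regular codes \cite{VK}, and the hypergraph Moore bound \cite{GKM} gives the exponent $2/(d-2)$ up to factors logarithmic in $n$. The lower bound on $n$ in \cite{LV} concerns a particular sufficient condition, and the one in \cite{Abd} comes from zero columns of Bernoulli matrices.

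We show that for $d\geq5$ with $d\equiv2\pmod3$ the exponent of the random binary ensemble is exactly $3/(d-2)$, and we give nearly matching bounds for the other large degrees. The main step is the construction of a null vector with more than half of its $\ell_1$-norm on a small set. It works in every real matrix with few four-cycles, so neither a better design of that kind nor a choice of weights can overcome it. No normalization, conditioning or robustness to noise is assumed.

Several ingredients are borrowed. The use of balanced trees to reach a fractional density follows Bukh and Conlon \cite{BC} and Janzer, Sudakov and Tomon \cite{JST}; see \cite{KW} for hypergraphs. The last two papers find small dense subgraphs, whereas we must also make all entries cancel. Our resampling estimate adapts the planting argument of Mossel, Niles-Weed, Sun and Zadik \cite{MNSZ}, and our row scaling is in the spirit of Sinkhorn \cite{Sin} and Forster \cite{For}.

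Section \ref{sec:prelim} fixes terminology and Section \ref{sec:results} states the theorems. The null vector is built in Section \ref{sec:construct}. Section \ref{sec:discuss} compares the theorems with earlier bounds and draws two corollaries. The deferred proofs are collected in Section \ref{sec:proofs}, and Section \ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
Vectors and matrices are in boldface, sets are calligraphic, and $[N]=\{1,\dots,N\}$. We write $\x_\cS$ for the restriction of $\x$ to $\cS$. For a set $\cU$ of columns, $\Gamma(\cU)$ is the set of rows in which one of them is nonzero. Logarithms are natural, $H$ is Shannon entropy and $I$ is mutual information. A draw from the ensemble $\cB(N,n;d)$ has independent columns, each uniform among the binary vectors of length $n$ with $d$ ones. \emph{Proportional growth} means that $s,n,N\to\infty$ with $d$ fixed, $s/n\to\rho\in(0,1)$ and $n/N\to\delta\in(0,1)$.

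\subsection{Definitions}
\begin{definition}[Exact recovery]
Let $1\leq s\leq N$. A matrix $\A$ has \emph{exact recovery of order $s$} if each $s$-sparse $\x$ is the unique minimizer of $\|\z\|_1$ subject to $\A\z=\A\x$.
\end{definition}
By the null space characterization \cite[Section 4.1]{FR}, this holds if and only if every nonzero $\x\in\ker\A$ satisfies
\begin{equation}\label{eqn:nsp}
\|\x_\cS\|_1<\|\x_{\cS^c}\|_1\quad\mbox{whenever}\quad|\cS|\leq s.
\end{equation}
Exact recovery is therefore preserved by deleting columns and by rescaling rows. It is also preserved by \emph{splitting} a row, that is, replacing it by its restrictions to the parts of a partition of its support.

\begin{definition}[Overlap]
Two distinct columns \emph{overlap} if their supports share at least two rows. We write $\kappa(\A)$ for one plus the average, over all columns, of the number of columns overlapping it.
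\end{definition}
If the bipartite graph of the support of $\A$ has $F$ four-cycles, then $1\leq\kappa(\A)\leq1+2F/N$.

\begin{definition}[Loss and expansion]
Let $\A$ be binary with $d$ ones per column. The \emph{loss} of a nonempty set $\cU$ of columns is $d-|\Gamma(\cU)|/|\cU|$. The matrix is an \emph{$(s,d,\epsilon)$-expander} if all nonempty sets of at most $s$ columns have loss at most $\epsilon d$.
\end{definition}

\begin{definition}[Fundamental cone, see \cite{DSV}]
For binary $\A$, the cone $\cK(\A)$ consists of the $\uu\geq0$ such that $2u_j\leq(\A\uu)_v$ whenever $A_{vj}=1$.
\end{definition}
By the triangle inequality, $(|x_j|)_j\in\cK(\A)$ for every $\x\in\ker\A$.

\section{Results}\label{sec:results}
Throughout, $d\geq5$ and $k=\lfloor(d-2)/3\rfloor$. Put
\[
c_d=\frac{d-2-k}{2}=
\begin{cases}
d/3-2/3,& d\equiv2\pmod3,\\
d/3-1/2,& d\equiv0\pmod3,\\
d/3-1/3,& d\equiv1\pmod3,
\end{cases}
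\]
and
\[
c_d^-=
\begin{cases}
c_d-21/d,& d\equiv0\pmod 3,\ d\geq49,\\
c_d-7/(2\sqrt d),& d\equiv1\pmod 3,\ d\geq49,\\
k,&\mbox{otherwise.}
\end{cases}
\]
Then $1\leq k\leq c_d^-\leq c_d$, and $c_d^-=c_d=(d-2)/3$ when $d\equiv2\pmod3$.

\begin{theorem}\label{thm:pt}
For $d\geq5$ and $\gamma>0$ there is $\delta_0>0$ with the following property. Let $\delta<\delta_0$ and draw $\A$ from $\cB(N,n;d)$. Under proportional growth, the probability that $\A$ has exact recovery of order $s$
\begin{itemize}
\item[a)] tends to $0$ if $\rho\geq\delta^{1/c_d-\gamma}$;
\item[b)] tends to $1$ if $\rho\leq\delta^{1/c_d^-+\gamma}$.
\end{itemize}
In particular, for $d\equiv2\pmod3$ the transition is at $\rho=\delta^{3/(d-2)+o(1)}$ as $\delta\to0$.
\end{theorem}

We prove this in Section \ref{sec:ppt}. For $d\equiv2\pmod3$, part b) is a short variation on \cite{FMSSW,Vid}. Part a) is a special case of the following deterministic bound, which is our main contribution and is proved in Section \ref{sec:pmain}.

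\begin{theorem}\label{thm:main}
For $d\geq5$ and $c>c_d$ there is a constant $C=C(d,c)$ with the following property. If $\A\in\RR^{n\times N}$ has at most $d$ nonzeros per column and has exact recovery of order $s$, then
\[
\frac sn\leq C\left(\kappa(\A)\,\frac nN\right)^{1/c}.
\]
\end{theorem}

\section{Construction}\label{sec:construct}
The null vector has three parts. The \emph{head} is sparse, and its columns cancel one another in all but slightly fewer than $k$ entries per column on average. The \emph{tail} cancels these leftovers $k$ at a time, so it is lighter than the head. Its other entries are spread out and average to almost zero. A small \emph{correction} then puts the sum exactly in the kernel.

Fix $c>c_d$ and let $\eta=c-c_d$. For a parameter $1\leq D\leq n$ put
\[
p=D^{-1/c},\qquad m=\lceil pn\rceil.
\]
As $c>1$, we have $pn\geq1$ and $m=\Theta(pn)$. Here and in Sections \ref{sec:pmain}--\ref{sec:pcorrect}, $o(\cdot)$ refers to $D\to\infty$, and all estimates are uniform in $n$.

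A \emph{cell system} is a set $\cJ$ of size $\Theta(nD)$ with $d$ partitions $\pi_1,\dots,\pi_d$ into cells of size $\Theta(D)$, such that two cells from different partitions share at most one element. Later $\cJ$ will be a set of columns, grouped in $\pi_i$ by the row of their $i$th nonzero. For $\z\in\RR^\cJ$, let $\pi_i\z$ be the vector of sums of $\z$ over the cells of $\pi_i$.

A \emph{labelled tree} is a finite tree whose edges have labels in $[d]$, distinct at each node. An \emph{embedding} $\omega$ assigns an element $\omega_u\in\cJ$ to each node $u$, not necessarily injectively, so that the ends of an edge labelled $i$ lie in one cell of $\pi_i$. Let $\mu$ be the law of the embedding in which a root is placed uniformly in $\cJ$ and each child is placed uniformly in the relevant cell of its parent. Then $1/\mu(\omega)$ is $|\cJ|$ times the product of the sizes of the cells on the edges. So $\mu$ does not depend on the root, and each $\omega_u$ is uniform.

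A \emph{sample} $\Sigma$ is a sequence of $m$ independent embeddings with law $\mu$. Its \emph{histogram} $\h_u\in\RR^\cJ$ counts how often each element occurs at the node $u$. A \emph{mark} is a pair $(u,i)$ such that $i\in[d]$ labels no edge at $u$. A set $\cM$ of marks defines the \emph{record}
\[
W_\cM(\Sigma)=(\pi_i\h_u)_{(u,i)\in\cM}.
\]
We call $\cM$ \emph{admissible} if every nonempty connected set $\cU$ of nodes carries at most $c|\cU|+1-\eta$ of its marks. The first lemma says that an admissible record reveals almost none of the sampled elements.

\begin{lemma}\label{lem:hide}
Fix a labelled tree, a node $u$ and an admissible $\cM$. Let $\cQ\subset\cJ$ be a random set of size at most $m$ that is conditionally independent of $\Sigma$ given $W_\cM(\Sigma)$. Then $\E|\cQ\cap\supp\h_u|=o(m)$.
\end{lemma}

The second lemma supplies the tail.

\begin{lemma}\label{lem:flat}
Let $\h$ be the histogram of $m$ independent uniform elements of $\cJ$. Let $\cZ\subset[d]$ have size $k$, and put $\g=\E[\h\mid(\pi_{i}\h)_{i\in\cZ}]$. Then $\|\g\|_1=m$, and $\pi_i\g=\pi_i\h$ for $i\in\cZ$. If $i\notin\cZ$ and $\bar\g$ is the average of $L\geq2$ independent copies of $\g$, then
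\[
\E\|\pi_i(\bar\g-\E\h)\|_1=\bigO(m/\log L),
\]
with an implied constant independent of $L$.
\end{lemma}

The third lemma gives a tree in which one node needs no tail.

\begin{lemma}\label{lem:tree}
There is a labelled tree, depending only on $d$ and $c$, with a centre $o$ and $q$ other nodes, that has the following property. At each node $u$, the indices labelling no edge at $u$ can be partitioned into $\cX_u,\cY_u,\cZ_u$ so that $\cZ_o=\emptyset$, $|\cZ_u|=k$ for $u\neq o$, and both $\cX=\{(u,i):i\in\cX_u\}$ and $\cY=\{(u,i):i\in\cY_u\}$ are admissible.
\end{lemma}

These lemmas are proved in Sections \ref{sec:phide}--\ref{sec:ptree}. Together they give an approximate null vector.

\begin{proposition}\label{pro:approx}
Fix $\xi>0$. In every cell system there are a random $\z\in\RR^\cJ$ and a random set $\cS\subset\cJ$ of size $\bigO(m)$ such that
\begin{itemize}
\item[a)] $\|\z\|_1\leq2q+1$ and $\E(\|\z_\cS\|_1-\|\z_{\cS^c}\|_1)\geq1-o(1)$;
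\item[b)] $\E\|\pi_i\z\|_1\leq\xi$ for all $i\in[d]$;
\item[c)] $\E\langle\z,\ff\rangle^2\leq(2q+1)^2\|\ff\|_2^2/(m|\cJ|)$ for all $\ff\in\RR^\cJ$.
\end{itemize}
\end{proposition}

\begin{proof}
Take the tree of Lemma \ref{lem:tree} and a large constant integer $L$. Form a Markov chain $\Sigma^1,\dots,\Sigma^{2L}$ starting from a sample $\Sigma^1$. For odd $t$, draw $\Sigma^{t+1}$ from the law of a sample conditioned to have the same record $W_\cX$ as $\Sigma^t$. For even $t$, use $W_\cY$ instead. Each $\Sigma^t$ has the law of a sample.

Let $\h_u^t$ be the histograms of $\Sigma^t$. For $u\neq o$ obtain $\g_u^t$ from $\h_u^t$ and $\cZ_u$ as in Lemma \ref{lem:flat}, and put $\g_o^t=0$. With $|u|$ the distance from $u$ to $o$, define
\[
\y=\frac1{2Lm}\sum_{t=1}^{2L}\sum_u(-1)^{t+|u|}\left(\h_u^t-\g_u^t\right).
\]
Let $\z$ be the average of $L$ independent copies of $\y$, and let $\cS$ be the union of the supports of all histograms used. The terms $\h_u^t$ form the head of $\z$, and the terms $\g_u^t$ form its tail.

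a) The tail has $\ell_1$-norm at most $q$. The head is supported on $\cS$ and is a sum of $2L^2m(q+1)$ point masses of weight $\pm1/(2L^2m)$. We claim that in expectation only $o(m)$ of them share their position with another.

Two points from independent embeddings coincide with probability $1/|\cJ|$, and two nodes of one embedding coincide with probability $\bigO(1/D)$. So the expected number of coinciding pairs within a sample, or in different copies of the chain, is $\bigO(m^2/|\cJ|+m/D)=o(m)$. For $t<t'$ in one chain, $\Sigma^{t'}$ is conditionally independent of $\Sigma^t$ given the record used at step $t$. Lemma \ref{lem:hide} then gives $\E|\supp\h_u^t\cap\supp\h_v^{t'}|=o(m)$ for all nodes $u,v$, and the claim follows.

The head thus has expected norm $q+1-o(1)$. Since $\|\z_\cS\|_1-\|\z_{\cS^c}\|_1$ is at least the norm of the head minus that of the tail, a) holds.

b) Consider the terms $\pi_i\h_u^t$ in $\pi_i\y$. If $i$ labels an edge $uv$, they cancel with the terms $\pi_i\h_v^t$. If $i\in\cX_u$, they cancel in the pairs $t=(1,2),(3,4),\dots$. If $i\in\cY_u$, they cancel in the pairs $(2,3),(4,5),\dots$, leaving $t=1$ and $t=2L$. If $i\in\cZ_u$, they cancel with $\pi_i\g_u^t$.

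The only other terms are $\pi_i\g_u^t$ with $u\neq o$ and $i\notin\cZ_u$. We may subtract their means because $\sum_t(-1)^t=0$. For each $(u,t)$, Lemma \ref{lem:flat} applies to the average over the $L$ copies. Hence
\[
\E\|\pi_i\z\|_1\leq(q+1)/L+\bigO(q/\log L),
\]
which is at most $\xi$ if $L$ is large enough.

c) We have $\operatorname{Var}\langle\h_u^t,\ff\rangle\leq m\|\ff\|_2^2/|\cJ|$, and conditional expectation does not increase variance. As $\E\z=0$, the claim follows from Minkowski's inequality.
\end{proof}

An approximate null vector of an ill-conditioned matrix need not be close to the kernel. The last lemma, proved in Section \ref{sec:pcorrect}, shows that property c) overcomes this, for arbitrary entries.

\begin{lemma}\label{lem:correct}
Let $\A$ be a real matrix with $N'$ columns, no two of which overlap. Suppose that it has at most $d$ nonzeros per column and between $D/2$ and $2D$ nonzeros per row. After a positive rescaling of its rows the following hold.
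\begin{itemize}
\item[a)] At least half of the columns are \emph{light}, meaning that their $\ell_2$-norm is at most $1$.
\item[b)] Let $\z$ be a random vector supported on the light columns, with $\E\langle\z,\ff\rangle^2\leq\nu^2\|\ff\|_2^2$ for all $\ff$. Then there is $\x\in\ker\A$, depending linearly on $\z$, with
\[
\E\|\x-\z\|_1\leq4\sqrt d\;\E\|\A\z\|_1+12d\,\nu N'/D.
\]
\end{itemize}
\end{lemma}

\section{Discussion}\label{sec:discuss}
\subsection{Comparison to other bounds}
The classical union bound \cite{BMRV}, repeated in Lemma \ref{lem:random}, gives loss at most $r$ up to $\rho=\delta^{1/(r-1)+o(1)}$. The condition of \cite{BGIKS} requires $r<d/6$, and that of \cite{Vid} requires an integer $r<d/3$. In the other direction, a random set of $s$ rows contains the supports of about $N\rho^d$ columns on average. Exact recovery allows at most $s$ of them, which is the dimension count mentioned in the introduction. Table \ref{tab:exp} lists the resulting exponents.

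\begin{table}[h]
\centering
\caption{Exponents $a$ in $\rho=\delta^{a+o(1)}$ for $\cB(N,n;d)$, with $d\geq8$ and $d\equiv2\pmod3$.}
\label{tab:exp}
\begin{tabular}{|l|l|c|c|}
\hline
Argument & Conclusion & $a$ & $d=32$\\
\hline
$\epsilon<1/6$ \cite{BGIKS} & recovery below the curve & $6/(d-6)$ & $3/13$\\
LP decoding \cite{Vid,DSV} & recovery below the curve & $3/(d-5)$ & $1/9$\\
Theorem \ref{thm:pt} & recovery below, failure above & $3/(d-2)$ & $1/10$\\
Dimension count & failure above the curve & $1/(d-1)$ & $1/31$\\
\hline
\end{tabular}
\end{table}

\begin{remark}
For fixed $\epsilon$, Theorem 3.1 of \cite{BT18} asserts expansion with $d=\bigO(\log_s(N/s))$ and $n=\bigO(s\log(N/s))$. Under proportional growth this would give $\rho$ of order $1/\log(1/\delta)$ with a degree independent of $\delta$. The dimension count already excludes this, and we do not use that statement.
\end{remark}

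\begin{remark}
Experiments with binary matrices show transitions close to the Gaussian one \cite{BGIKS,LV}. They test randomly chosen signals at moderate $\delta$. Theorem \ref{thm:pt} concerns all signals at once and small $\delta$, so there is no conflict.
\end{remark}

\subsection{Implications for expansion conditions and LP decoding}
Table 1 of \cite{BT18} lists recovery conditions as expansion coefficients at a constant multiple of $s$. When $d\equiv2\pmod3$ we obtain the critical coefficient for $\ell_1$-minimization. At $d=32$ it is $11/32$.

\begin{corollary}
Let $d\geq5$ with $d\equiv2\pmod3$. If $\epsilon<(d+1)/(3d)$, there is $K=K(d,\epsilon)$ such that every $(Ks,d,\epsilon)$-expander has exact recovery of order $s$. If $\epsilon>(d+1)/(3d)$, there is no such $K$.
\end{corollary}
\begin{proof}
Here $(d+1)/3=k+1$, so the first claim is Lemma \ref{lem:det}c). For the second, choose $k<c<c'<\epsilon d-1$. For small $\delta$ and large $n$, Lemma \ref{lem:random}a) and \eqref{eqn:kappa} give a $(\delta^{1/c'}n,d,\epsilon)$-expander with $\kappa\leq2$. By Theorem \ref{thm:main} its order of recovery is $\bigO(\delta^{1/c}n)$. The ratio $\delta^{1/c}/\delta^{1/c'}$ tends to $0$ with $\delta$.
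\end{proof}

LP decoding with parity-check matrix $\A$ corrects every pattern of at most $s$ bit flips, ties counting as failures, if and only if \eqref{eqn:nsp} holds for all nonzero vectors in $\cK(\A)$. See \cite[Lemma 8]{DSV} and the remark following it.

\begin{corollary}
Theorem \ref{thm:pt}, and Theorem \ref{thm:main} for binary $\A$, remain true when exact recovery of order $s$ is replaced by correction of all patterns of at most $s$ bit flips under LP decoding.
\end{corollary}
\begin{proof}
Null vectors give vectors of $\cK(\A)$ by taking absolute values, so the negative results transfer. The proof of Theorem \ref{thm:pt}b) establishes \eqref{eqn:nsp} on all of $\cK(\A)\setminus\{0\}$.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Theorem \ref{thm:main}}\label{sec:pmain}
Put $D=N/(\kappa(\A)n)$. We must show that $s=\bigO(pn)$. Since $s\leq n$, we may assume that $D$ is large.

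\medskip\noindent\emph{Regularizing the support.}
By Tur\'an's theorem we can keep $\lceil nD\rceil$ columns of which no two overlap. By \eqref{eqn:nsp} any two of them are linearly independent, so at most $n$ have fewer than two nonzeros. Each of the others uses its own pair of rows. Hence $nD\leq n+\binom n2$ and $D\leq n$, as Section \ref{sec:construct} requires.

Repeatedly delete a row with fewer than $D/2$ nonzeros, together with the columns meeting it. The number $N'$ of remaining columns lies in $[nD/2,2nD]$. Split the rows so that each has between $D/2$ and $2D$ nonzeros, which leaves at most $4dn$ rows. Rescale them as in Lemma \ref{lem:correct}. The resulting matrix, still called $\A$, satisfies \eqref{eqn:nsp} on its kernel.

If a column has fewer than $d$ nonzeros, we complete its support to size $d$ with positions in additional zero rows. This can be done greedily with $\bigO(n)$ additional rows, creating no overlap and using at most $2D$ positions per row. Indeed, at each step $\bigO(n)$ additional rows are full, and at most $2d^2D=\bigO(n)$ meet a column that already shares a row with the current one.

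\medskip\noindent\emph{Passing to a cell system.}
Let $\xi=1/(16d^{3/2}(q+1))$. List the $d$ entries on the support of each light column. By the pigeonhole principle there is a set of $\Theta(nD)$ light columns whose lists are within $\xi$, entry by entry, of a single vector in $[-1,1]^d$. Let $\pi_i$ partition this set by the row of the $i$th entry. There are $\bigO(n)$ cells in all.

Repeatedly delete the elements of any cell of size less than $\beta D$, where $\beta>0$ is a constant so small that half of the set survives. Then split the remaining cells into cells of size $\Theta(D)$. Since no columns overlap, we obtain a cell system $\cJ$. By the triangle inequality, every $\z\in\RR^\cJ$ satisfies
\begin{equation}\label{eqn:Az}
\|\A\z\|_1\leq\sum_{i=1}^d\|\pi_i\z\|_1+d\xi\|\z\|_1.
\end{equation}

\noindent\emph{The null vector.}
Take $\z$ and $\cS$ from Proposition \ref{pro:approx}. By \eqref{eqn:Az}, $\E\|\A\z\|_1\leq2d\xi(q+1)$. Lemma \ref{lem:correct} applies with $\nu=\bigO((mnD)^{-1/2})$ and gives $\x\in\ker\A$ with
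\[
\E\|\x-\z\|_1\leq8d^{3/2}\xi(q+1)+\bigO\big((pD)^{-1/2}\big)=\tfrac12+o(1),
\]
because $pD=D^{1-1/c}\to\infty$. Therefore $\E(\|\x_\cS\|_1-\|\x_{\cS^c}\|_1)\geq\frac12-o(1)>0$. Some outcome has $\|\x_\cS\|_1>\|\x_{\cS^c}\|_1$, and \eqref{eqn:nsp} forces $s<|\cS|=\bigO(pn)$. All constants depend only on $d$ and $c$. \hfill$\square$

\subsection{Lemma \ref{lem:hide}}\label{sec:phide}
Two embeddings \emph{agree at the mark} $(v,i)$ if they send $v$ into the same cell of $\pi_i$. Let $\cC$ be the set of embeddings that, at each mark of $\cM$, agree with some member of $\Sigma$. Let $\cC'$ consist of those $\omega\in\cC$ with $\omega_u\in\supp\h_u$. The proof rests on the following count.

\begin{lemma}\label{lem:count}
If $\cM$ is admissible, then $\E\mu(\cC)=\bigO(p^{|\cM|})$ and $\E\mu(\cC')=\bigO(p^{|\cM|+\eta})$.
\end{lemma}
\begin{proof}
Fix an embedding $\omega^*$ and a set $\cN\subset\cM$, and let $\omega$ have law $\mu$. We claim that
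\begin{align}
\Prob(\omega\mbox{ agrees with }\omega^*\mbox{ on }\cN)&=\bigO(p^{|\cN|}/m)\qquad\mbox{if }\cN\neq\emptyset,\label{eqn:agree1}\\
\Prob(\omega\mbox{ agrees with }\omega^*\mbox{ on }\cN,\ \omega_u=\omega^*_u)&=\bigO(p^{|\cN|+\eta}/m).\label{eqn:agree2}
\end{align}
Start with $\cU=\emptyset$ for \eqref{eqn:agree1} and with $\cU=\{u\}$ for \eqref{eqn:agree2}. Add a node to $\cU$ whenever its marks in $\cN$ and its neighbours in $\cU$ number at least two in total. Two cells from different partitions share at most one element. So, on the event in question, $\omega_v=\omega_v^*$ for all $v$ in the final set $\cU$.

We expose $\omega$ outwards from a root. Given its parent, a node lands on a prescribed element with probability $\bigO(1/D)=\bigO(p^c)$. The same bound holds for landing in a prescribed cell of $\pi_i$, provided that $i$ is not the label of the edge to the parent.

If $\cU=\emptyset$, the marks of $\cN$ lie at distinct nodes. Rooting at one of them gives the bound $\bigO(n^{-1}p^{c(|\cN|-1)})$. This implies \eqref{eqn:agree1}, as $c>1$ and $m=\Theta(pn)$.

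Otherwise let $\cU$ have $t\geq1$ components, let $b$ marks of $\cN$ lie outside $\cU$, and choose the root in $\cU$. The root is placed correctly with probability $\bigO(p^c/n)$, and each other node of $\cU$ contributes a factor $\bigO(p^c)$. So does each node outside $\cU$ that has a mark in $\cN$ or a child in $\cU$. There are exactly $b+t-1$ such nodes, because no further node can be added to $\cU$. Admissibility of $\cM$, applied to each component, gives $|\cN|\leq b+c|\cU|+t(1-\eta)$. The probability is therefore
\[
\bigO\big(n^{-1}p^{c|\cU|+b+t-1}\big)=\bigO\big(n^{-1}p^{|\cN|-1+\eta}\big),
\]
which proves both claims.

If $\omega^*\in\cC$, then $\cM$ can be partitioned into blocks on which $\omega^*$ agrees with distinct members of $\Sigma$. There are $\bigO(1)$ partitions and at most $m$ choices of a member for each block. By independence and \eqref{eqn:agree1}, $\Prob(\omega^*\in\cC)=\bigO(p^{|\cM|})$. If $\omega^*\in\cC'$, one distinguished block, possibly empty, belongs to a member that sends $u$ to $\omega_u^*$. Using \eqref{eqn:agree2} for that block gains the factor $p^\eta$. Now average over $\omega^*$.
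\end{proof}

Write $W=W_\cM(\Sigma)$, and let $P(W)$ be the probability of the observed value of $W$. Each $\pi_i\h_v$ distributes $m$ points among $\bigO(n)$ cells, so
\begin{equation}\label{eqn:values}
W\mbox{ takes at most }V=(C_0p^{-|\cM|})^m\mbox{ values}
\end{equation}
for a constant $C_0$. Every member of a sample with the same record as $\Sigma$ lies in $\cC$.

Fix $\alpha>0$. By \eqref{eqn:values}, Lemma \ref{lem:count} and Markov's inequality, there is a constant $C_1$ such that, with probability at least $1-3\alpha$,
\[
P(W)\geq\alpha/V,\qquad\mu(\cC)\leq C_1p^{|\cM|},\qquad\mu(\cC')\leq C_1p^{|\cM|+\eta}.
\]
Let $\Sigma'$ be a conditionally independent copy of $\Sigma$ given $W$, with histogram $\h_u'$. For any $\Sigma$ satisfying these three bounds, the conditional probability that at least $\alpha m$ members of $\Sigma'$ lie in $\cC'$ is at most
\[
\frac V\alpha\,2^m\big(C_1p^{|\cM|}\big)^mp^{\eta\alpha m}=\frac1\alpha\big(2C_0C_1p^{\eta\alpha}\big)^m=o(1).
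\]
Since $\alpha$ is arbitrary, $\E|\supp\h_u\cap\supp\h_u'|=o(m)$. This expectation equals $\E\sum_j\phi_j^2$, where $\phi_j=\Prob(j\in\supp\h_u\mid W)$. By conditional independence and the Cauchy--Schwarz inequality,
\[
\E|\cQ\cap\supp\h_u|=\E\sum_{j\in\cQ}\phi_j\leq\Big(m\,\E\sum_j\phi_j^2\Big)^{1/2}=o(m).
\]
\hfill$\square$

\subsection{Lemma \ref{lem:flat}}\label{sec:pflat}
The first two assertions are immediate. Fix $i\notin\cZ$ and let $Y=(\pi_{i'}\h)_{i'\in\cZ}$. On the one-node tree the $k+1$ marks given by $\cZ\cup\{i\}$ are admissible, since $k\leq c_d$. Their record $W=(Y,\pi_i\h)$ satisfies $P(W)\leq\mu(\cC)^m$. Jensen's inequality and Lemma \ref{lem:count} give
\[
H(Y,\pi_i\h)\geq-m\log\E\mu(\cC)\geq(k+1)m\log(1/p)-\bigO(m).
\]
By \eqref{eqn:values}, $H(Y)+H(\pi_i\h)\leq(k+1)m\log(1/p)+\bigO(m)$. Hence $I(\pi_i\h;Y)=\bigO(m)$.

Let $T_1,\dots,T_m$ be the cells of $\pi_i$ that contain the $m$ sampled elements. They are independent. Given $\pi_i\h$, their order is uniform and independent of $Y$. Thus
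\[
m\,I(T_1;Y)\leq I(T_1,\dots,T_m;Y)=I(\pi_i\h;Y)=\bigO(m).
\]
By symmetry $\pi_i\g/m$ is the conditional law of $T_1$ given $Y$, and $\lambda=\pi_i\E\h/m$ is its unconditional law. Let $f$ be the density of the former with respect to the latter. Then $\E f(T)=1$ for each cell $T$, and
\[
\E\sum_T\lambda(T)f(T)\log f(T)=I(T_1;Y)=\bigO(1).
\]
As $x\log x\geq-1$, the part of $f$ where $f>\sqrt L$ has expected $\lambda$-integral $\bigO(1/\log L)$. The remaining part has variance at most $\sqrt L$ at each cell, so the average of $L$ copies of it has standard deviation at most $L^{-1/4}$. Centring the two parts separately and adding their contributions proves the lemma. \hfill$\square$

\subsection{Lemma \ref{lem:tree}}\label{sec:ptree}
Choose an odd $\ell\geq1/\eta$. Attach to $o$ paths numbered $1,\dots,d$, called legs, each with $\ell$ nodes, so that $q=d\ell$. Label the edge from $o$ to leg $i$ by $i$, and label the other edges so that consecutive labels differ. No index is left at $o$. At each other node choose $k$ unused indices for $\cZ_u$. This leaves $d-2-k=2c_d$ indices, or $2c_d+1$ at the end of a leg.

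Let $\theta=c_d-\lfloor c_d\rfloor\in\{0,\frac12\}$. On an odd-numbered leg, divide the remaining indices so that, reading outwards,
\[
|\cX_u|-c_d=-\theta,\ \theta,\ \dots,\ -\theta,\ \theta,\ 1-\theta,\qquad
|\cY_u|-c_d=\theta,\ -\theta,\ \dots,\ \theta,\ -\theta,\ \theta.
\]
On an even-numbered leg exchange the two patterns.

Every segment of either pattern has sum at most $1$. So a connected set $\cU$ inside a leg carries at most $c_d|\cU|+1\leq c|\cU|+1-\eta$ marks of either kind.

Now let $\cU$ be connected and contain $o$. It meets each leg in an initial segment. The sum of $|\cX_u|-c$ over this segment is at most $0$ for the first pattern, where we use $\ell\eta\geq1$ if the segment is the whole leg. It is at most $1/2$ for the second pattern, which occurs on at most $(d+1)/2$ legs. Since $c_d+1\geq(d+1)/3$,
\[
\sum_{u\in\cU}(|\cX_u|-c)\leq-c+\frac{d+1}4\leq1-\eta.
\]
The same computation applies to $\cY$. \hfill$\square$

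\subsection{Lemma \ref{lem:correct}}\label{sec:pcorrect}
Let $K=D/(8d)$. With one real variable $t_v$ for each row, consider
\[
\Phi(\mathbf t)=K\sum_vt_v-\sum_j\log\Big(1+\sum_ve^{t_v}A_{vj}^2\Big).
\]
Up to an additive constant depending on $\A$, the $j$th logarithm is at least $\frac1d\sum_{v\in\Gamma(\{j\})}\max(t_v,0)$. Hence $\Phi(\mathbf t)\leq K\sum_v(t_v-4\max(t_v,0))+\mathrm{const}$, and $\Phi$ attains its maximum. At a maximizer, multiply row $v$ by $e^{t_v/2}$, and call the result $\A$ again.

Let $\mathbf a_j$ be its columns. Let $\mathbf\Lambda$ be diagonal with entries $(1+\|\mathbf a_j\|_2^2)^{-1/2}$, and put $\B=\A\mathbf\Lambda$. The columns of $\B$ have $\ell_2$-norm at most $1$. The equations $\partial\Phi/\partial t_v=0$ say that every row of $\B$ has squared $\ell_2$-norm $K$. There are at most $2dN'/D$ rows, so $\|\B\|_F^2\leq N'/4$. A column that is not light contributes more than $1/2$ to this sum, which proves a).

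Let $\mathbf P$ be the orthogonal projection onto the row space of $\B$, and let $\mathbf G=\B^T\B/K$. Put
\[
\z'=\mathbf\Lambda^{-1}\z,\qquad\x=\z-\mathbf\Lambda\mathbf P\z'.
\]
Then $\A\x=\B\z'-\B\mathbf P\z'=0$ and
\[
\|\x-\z\|_1\leq\|\mathbf G\z'\|_1+\|(\mathbf P-\mathbf G)\z'\|_1.
\]
The rows of $\B$ have $\ell_1$-norm at most $\sqrt{2DK}$, and $\mathbf G\z'=\B^T\A\z/K$. So the first term is at most $4\sqrt d\,\|\A\z\|_1$.

The nonzero eigenvalues of $\mathbf G$ are those of $\B\B^T/K$, which has unit diagonal. Two rows share at most one column, and therefore
\[
\|\mathbf P-\mathbf G\|_F^2\leq\|\mathbf I-\B\B^T/K\|_F^2=\frac1{K^2}\sum_j\sum_{v\neq v'}B_{vj}^2B_{v'j}^2\leq\frac{N'}{K^2}.
\]
On light columns the entries of $\mathbf\Lambda^{-1}$ are at most $\sqrt2$, so $\E\langle\z',\ff\rangle^2\leq2\nu^2\|\ff\|_2^2$ for all $\ff$. Consequently
\[
\E\|(\mathbf P-\mathbf G)\z'\|_1\leq\sqrt{N'}\cdot\sqrt2\,\nu\,\|\mathbf P-\mathbf G\|_F\leq12d\,\nu N'/D,
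\]
which proves b). \hfill$\square$

\subsection{Theorem \ref{thm:pt}}\label{sec:ppt}
Under proportional growth,
\begin{equation}\label{eqn:kappa}
\E\,\kappa(\A)-1\leq N\binom d2^2\Big/\binom n2\longrightarrow0.
\end{equation}
So $\kappa(\A)\leq2$ with probability tending to $1$. Part a) follows from Theorem \ref{thm:main} with any $c>c_d$ such that $1/c>1/c_d-\gamma$.

Part b) uses two lemmas. The first is deterministic and is close to the arguments of \cite{FMSSW,Vid}.

\begin{lemma}\label{lem:det}
Let $\A$ be binary with $d$ ones per column, and let $\uu\in\cK(\A)$.
\begin{itemize}
\item[a)] If every nonempty subset of $\cU$ has loss at most $r$, then
\begin{equation}\label{eqn:cone}
(d-2r)\|\uu_\cU\|_1\leq\sum_{j\notin\cU}u_j\,|\Gamma(\{j\})\cap\Gamma(\cU)|.
\end{equation}
\item[b)] Let $h>r$ be an integer, and suppose that all nonempty sets of at most $1+hs/(h-r)$ columns have loss at most $r$. Then each $\cS$ with $|\cS|\leq s$ lies in a set $\cS_0$ of size at most $hs/(h-r)$ such that every column outside $\cS_0$ has fewer than $h$ ones in $\Gamma(\cS_0)$.
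\item[c)] If the hypothesis of b) holds with $h=k+1$ and $\uu\neq0$, then $\uu$ satisfies \eqref{eqn:nsp}.
\end{itemize}
\end{lemma}
\begin{proof}
For a), note that
\[
\sum_{v\in\Gamma(\cU)}\max_{j\in\cU}A_{vj}u_j=\int_0^\infty|\Gamma(\{j\in\cU:u_j>t\})|\,dt\geq(d-r)\|\uu_\cU\|_1.
\]
Twice the left side is at most $\sum_{v\in\Gamma(\cU)}(\A\uu)_v$, which is $d\|\uu_\cU\|_1$ plus the right side of \eqref{eqn:cone}.

For b), start from $\cS$ and keep adding a column with at least $h$ ones in the rows already covered. After $t$ additions, as long as the expansion hypothesis applies,
\[
(d-r)(|\cS|+t)\leq d|\cS|+(d-h)t.
\]
This gives $|\cS|+t\leq hs/(h-r)$, so by induction the size never exceeds that bound.

For c), parts a) and b) give $(d-2r)\|\uu_{\cS_0}\|_1\leq k\|\uu_{\cS_0^c}\|_1$, and $d-2r>d-2k-2\geq k$.
\end{proof}

Given a set $\cR$ of rows, let $a(\cU)$ be the number of ones that the columns in $\cU$ have in $\cR$. Let $b(\cU)=d|\cU|-a(\cU)-|\Gamma(\cU)\setminus\cR|$, which counts the repeated hits outside $\cR$.

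\begin{lemma}\label{lem:random}
Fix $c>0$, $0<\xi<1$ and $r>1+c/(1-\xi)$. Let $\delta$ be small enough and put $p=\delta^{1/c}$. If $n\to\infty$ with $n/N\to\delta$, a draw from $\cB(N,n;d)$ has the following properties with probability tending to $1$.
\begin{itemize}
\item[a)] Every nonempty set of at most $np^{1-\xi}$ columns has loss at most $r$.
\item[b)] For all $\cR$ with $|\cR|\leq pn$, and all $\cU$ of size $np^{\tau}$ with $0\leq\tau\leq1-\xi$,
\[
a(\cU)+\tau b(\cU)\leq(c+\tau+\xi)|\cU|.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Expose the ones of $t$ given columns one at a time. For large $n$, each lands in $\cR$ with conditional probability at most $2p$, and in a row already hit with conditional probability at most $2dt/n$. Put $t_0=np^{1-\xi}$. For small $\delta$, the probability that a) fails is at most
\[
\sum_{1\leq t\leq t_0}\left[\frac{eN}t\,2^d\Big(\frac{2dt}n\Big)^r\right]^t\leq\sum_{1\leq t\leq t_0}\left[\frac12\Big(\frac t{t_0}\Big)^{r-1}\right]^t\longrightarrow0.
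\]
For fixed $\cR$ and $t=np^\tau$, the probability that b) fails is at most
\[
\binom Nt3^{dt}(2d)^{dt}p^{(c+\tau+\xi)t}\leq\big(\bigO(p^\xi)\big)^t\leq e^{-2t}.
\]
There are at most $(e/p)^{pn}\leq e^{t_0}$ sets $\cR$. Summing over them and over $t\geq t_0$ finishes the proof.
\end{proof}

\noindent\emph{The case $c_d^-=k$.}
Choose $c<k$ with $1/c<1/k+\gamma$. Apply Lemma \ref{lem:random}a) with $\xi$ small and $r<k+1$. For small $\delta$, the condition $\rho\leq\delta^{1/k+\gamma}$ makes the hypothesis of Lemma \ref{lem:det}c) hold, and we are done.

\medskip\noindent\emph{The remaining cases.}
Put $c=c_d^-$ and $w=1/(k+1)$. The definition of $c_d^-$ and $d\geq49$ give
\[
k\leq c<k+1,\qquad2(c_d-c)\leq1,\qquad2(c_d-c)(k+1-c)>7w.
\]
Choose $0<\sigma<k+1-c$ with $7w/\sigma<2(c_d-c)$. In particular $7w<\sigma<1$. Since $d-2(c+1)=k+2(c_d-c)$, we can choose $\xi>0$ and $r>1+c/(1-\xi)$ such that
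\begin{equation}\label{eqn:choices}
r<k+2,\qquad d-2r>k+7w/\sigma,\qquad c+\sigma+2\xi<k+1.
\end{equation}
Assume the conclusions of Lemma \ref{lem:random}, with $\delta$ small and $n$ large, and let $|\cS|\leq s$. Lemma \ref{lem:det}b) with $h=k+2$ gives $\cS_0\supset\cS$ of size at most $pn/d$. Put $\cR=\Gamma(\cS_0)$. Each $j\notin\cS_0$ has $a_j\leq k+1$ ones in $\cR$.

We enlarge $\cS_0$ to a set $\cS_1$ by adding, as long as possible, a column $j$ with
\begin{equation}\label{eqn:rule}
a_j+wb_j>k+w/\sigma,
\end{equation}
where $b_j$ counts its ones in rows outside $\cR$ that are already covered. An added column has $a_j\geq k-2$, because $wb_j\leq wd\leq3+w$. It also has $a_j+\sigma b_j\geq k+1$. This is clear if $a_j=k+1$, and otherwise it follows from \eqref{eqn:rule} and $\sigma\geq w$.

Suppose that $\lfloor np^\sigma/2\rfloor$ columns get added, and let $\cU$ be the set of the first that many. Then $|\cU|=np^\tau$ with $\sigma\leq\tau\leq\sigma+\xi\leq1-\xi$, and $a(\cU)+\tau b(\cU)\geq(k+1)|\cU|$. By \eqref{eqn:choices} this contradicts Lemma \ref{lem:random}b). Hence $|\cS_1|\leq np^\sigma$.

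Every nonempty $\cU\subset\cS_1$ has loss at most $r_1=k+3/\sigma$. For $|\cU|\leq np^{1-\xi}$ this holds because $r\leq r_1$. Otherwise $|\cU|=np^\tau$ with $\sigma\leq\tau\leq1-\xi$. Writing $\bar a=a(\cU)/|\cU|\geq k-2$, Lemma \ref{lem:random}b) bounds the loss by
\[
\frac{a(\cU)+b(\cU)}{|\cU|}\leq\bar a+1+\frac{k+1-\bar a}\tau\leq k-1+\frac3\tau\leq r_1.
\]
Also $d-2r_1\geq k+2-6/\sigma\geq0$.

Let $0\neq\uu\in\cK(\A)$. Add $1-w$ times \eqref{eqn:cone} for $(\cS_0,r)$ to $w$ times \eqref{eqn:cone} for $(\cS_1,r_1)$. The left side of the sum is at least $(d-2r-6w/\sigma)\|\uu_{\cS_0}\|_1$. On the right, a column in $\cS_1\setminus\cS_0$ has coefficient $(1-w)a_j\leq k$. A column outside $\cS_1$ has coefficient $a_j+wb_j\leq k+w/\sigma$. Thus
\[
(d-2r-6w/\sigma)\|\uu_{\cS_0}\|_1\leq(k+w/\sigma)\|\uu_{\cS_0^c}\|_1.
\]
By \eqref{eqn:choices} the coefficient on the left is strictly larger. So $\|\uu_{\cS_0}\|_1<\|\uu_{\cS_0^c}\|_1$, and \eqref{eqn:nsp} follows because $\cS\subset\cS_0$. \hfill$\square$

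\section{Conclusion}\label{sec:conclusion}
For $d\geq5$ with $d\equiv2\pmod3$, the strong phase transition of $\ell_1$-minimization on random sparse binary matrices has exponent $3/(d-2)$ as $\delta\to0$. No real matrix with at most $d$ nonzeros per column and $\bigO(N)$ four-cycles achieves a smaller exponent.

Three questions remain. The exact exponent is not determined for the other two residue classes, where our bounds on its reciprocal differ by $\bigO(1/d)$ and $\bigO(1/\sqrt d)$. We have not identified the factor $\delta^{o(1)}$, so the theorems give no numerical curve at moderate $\delta$. Finally, Theorem \ref{thm:main} weakens when $\kappa(\A)$ is a power of $N/n$, and we do not know whether matrices with that many four-cycles can do better.

\end{document}
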